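# A Short Proof of the Light and Heavy Traffic Guarantees for the Dynamic Traveling Repairman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic traveling repairman problem, one unit-speed vehicle serves Poisson demands located independently and uniformly in a compact convex planar region. On-site service times are i.i.d. with finite second moment. We give a short proof of the main result of Bertsimas and van Ryzin on this model. With the region and the service distribution fixed, the median policy is asymptotically optimal in light traffic, and a finite mean system time is achievable exactly when the load is below one. In heavy traffic, a policy built from shortest tours is asymptotically within a factor $4\beta^2$ of optimal, where $\beta$ is the Euclidean traveling salesman constant. We do not use the nearest neighbor conjecture on which the original factor rested, and we recover the improved factor $9\pi\beta^2/8+\varepsilon$ of later work. The proof consists of two inequalities. The lower bound charges each leg of the route to its later-arriving endpoint. The upper bound releases batches on a clock, which makes them independent, and it covers all three traffic regimes.

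**Key words.** Dynamic vehicle routing, traveling repairman, heavy traffic, charging argument.

## Introduction

The dynamic traveling repairman problem (DTRP) was introduced by Bertsimas and van Ryzin [2] as a model of routing in which the cost is the customers' delay. Demands arrive at rate $\lambda$, uniformly over a convex region of area $A$, and on-site service occupies a fraction $\rho$ of the vehicle's time. All travel must fit into the remaining fraction $1-\rho$. At high load the trips must therefore be short, which is possible only when many demands are waiting.

Let $T^*$ be the optimal mean system time. Under the assumptions of Section 2, the main result of [2] has three parts.

1. The stochastic queue median (SQM) policy satisfies $T_{SQM}/T^*\to1$ as $\lambda\to0$.
2. $T^*$ is finite for every $\rho<1$.
3. As $\rho\to1$, policies based on partitions or on traveling salesman (TSP) tours are within a constant factor of $T^*$. The best factor obtained is $4\beta^2$.

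In [2] the third part is conditional. It uses the bound $T^*\ge\kappa\lambda A/(1-\rho)^2$ with $\kappa=1/4$, derived from a conjecture about nearest neighbor distances.

The same authors later gave unconditional arguments. In [3] they follow a tagged demand in steady state and bound its distance both to the demands it finds and to those that arrive while it waits. That proof is short, but its asymptotic constant $\kappa=2/(9\pi)$ is too small to give the factor $4\beta^2$. In [5], which also treats general densities and renewal arrivals, a considerably longer analysis gives $\kappa=4/(9\pi)$. On the policy side, [4] halves the upper constant from $\beta^2$ to $\beta^2/2$ by forming batches of fixed size in separate zones. The batches then arrive as a superposition of renewal processes, which is handled by a heavy traffic limit theorem. Pavone, Frazzoli and Bullo [12] obtain the same constant for an adaptive policy through a system of nonlinear recurrences. Together these results give the factor $9\pi\beta^2/8\approx1.8$. More recently, Cachon, Cetin and Yu [7] obtained the order of growth in a more general model by estimating the area near the vehicle's path.

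We prove the three parts with these same constants. The contribution is the proof, which simplifies both sides.

* **Lower bound.** We keep the idea of [3], the closest earlier argument, that a uniform point is unlikely to fall near a small set. We charge each leg only to its later-arriving endpoint, so each close pair is counted once. The constant of [5] then follows from the volume of a cone. No stationary regime or nearest neighbor distribution is needed.
* **Upper bound.** We keep the zones of [4], but close batches at prescribed times instead of prescribed sizes. Different batches are then independent, and a one-line estimate for random walks applies. The resulting inequality replaces the Pollaczek–Khinchin formula, the cyclic queue formulas, the variance estimate for the TSP and the heavy traffic limit theorem.

Beyond textbook probability, we quote only the Beardwood–Halton–Hammersley theorem, which defines $\beta$.

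We do not prove the conjectured bound with $\kappa=1/4$; the factor $4\beta^2$ is reached without it. A lower bound with $\kappa=\beta^2/2$, attributed to Xu [13], is quoted in [12]. It goes beyond [2], and we neither use nor verify it.

Section 1 collects the background and Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 analyzes the clocked policies and deduces the three parts as Theorems 3, 4 and 5. Section 5 contains closing remarks.

## 1 Background from Probability and Queueing

### The Maximum of a Random Walk

Let $U,U_1,U_2,\ldots$ be i.i.d. with mean $-\delta<0$ and variance $\sigma^2<\infty$. Then

$$E\Big[\sup_{m\ge0}\,(U_1+\cdots+U_m)\Big]\le\frac{\sigma^2+\delta^2}{2\delta}.\tag{1}$$

This is a weak form of Kingman's inequality [10], and his squaring argument proves it. Let $M_n$ be the maximum over $0\le m\le n$. We have $0\le M_n\le M_{n+1}$, and $M_{n+1}$ has the law of $(M_n+U)^+$. Hence

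$$E[M_n^2]\le E[M_{n+1}^2]\le E[(M_n+U)^2]=E[M_n^2]-2\delta E[M_n]+\sigma^2+\delta^2 .$$

Cancel $E[M_n^2]$ and let $n\to\infty$.

### Poisson Arrivals in a Random Interval

If $t\le t'$ are stopping times with finite means, the expected number of arrivals of a rate $\lambda$ Poisson process in $(t,t']$ is $\lambda E[t'-t]$. This is optional stopping for the compensated process (see [6]).

### Shortest Tours in the Plane

Fix a compact region and a depot in it. The shortest tour from the depot through any $n$ points of the region has length

$$L_n\le C\sqrt n,\tag{2}$$

where $C$ depends only on the region. To see this, cut an enclosing square into $\lceil\sqrt n\,\rceil$ strips and follow their center lines, making a side trip to each point (compare Few [9]).

Beardwood, Halton and Hammersley [1] proved that there is a universal constant $\beta>0$ such that, for independent uniform points in a compact convex set of area $a>0$, $L_n/\sqrt n\to\beta\sqrt a$ almost surely. The depot changes $L_n$ by a bounded amount and does not affect this limit. Numerically, $\beta\approx0.712$.

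By (2) and bounded convergence, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $E[L_n]\le(\beta+\varepsilon)\sqrt{an}+C_\varepsilon$ for all $n$. If the number of points is Poisson with mean $\nu$, Jensen's inequality and (2) therefore show that the tour length $L$ satisfies

$$E[L]\le(\beta+o(1))\sqrt{a\nu},\qquad E[L^2]=O(\nu)\qquad(\nu\to\infty).\tag{3}$$

## 2 The Model and Notation

The region $\mathcal A$ is compact and convex, with area $A>0$ and diameter $D$. Demands arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Their locations $X_i$ are i.i.d. uniform in $\mathcal A$. Their on-site service times $s_i$ are i.i.d. with mean $\bar s>0$ and second moment $\overline{s^2}<\infty$. Epochs, locations and service times are mutually independent, and $\rho=\lambda\bar s$. In the limits $\lambda\to0$ and $\rho\to1$ (from below), the region and the service distribution are fixed.

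The system starts empty. The server moves at speed at most one and stands at a demand's location while serving it. A *policy* is any rule that does not anticipate future arrivals and completes each demand in finite expected time. It may randomize, change course at any moment, and use the service times of demands that have arrived.

Let $f_i$ be the completion time of demand $i$ and $T_i=f_i-t_i$ its system time. The mean system time of a policy is

$$T=\limsup_{i\to\infty}E[T_i],$$

and $T^*$ is the infimum of $T$ over policies. This agrees with the definition in [2] whenever the limit exists. We read the phrase "there exists an optimal policy" in Theorem 2 of [2] as $T^*<\infty$. Attainment of the infimum is not argued there and is not claimed here.

The *median* $x^*\in\mathcal A$ minimizes $E|X_1-x|$ over all points $x$, and $\mu=E|X_1-x^*|$.

## 3 Lower Bounds for All Policies

### 3.1 Light Traffic

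The server's position $Y_i$ at time $t_i$ is independent of $X_i$, and $T_i\ge|X_i-Y_i|+s_i$. Taking expectations, as in [2], gives

$$T^*\ge\mu+\bar s.\tag{4}$$

### 3.2 Heavy Traffic

Fix a policy with $T<\infty$. Let $N_i$ be the number of demands that $i$ finds in the system, that is, the number of $j<i$ with $f_j\ge t_i$. Demand $j$ is found by the arrivals in $(t_j,f_j]$, whose expected number is $\lambda E[T_j]$. Summing over $j\le n$ gives one half of Little's law:

$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}E[N_i]\le\lambda T.\tag{5}$$

Let $P_i$ consist of the $N_i$ demands that $i$ finds, together with the last demand completed before $t_i$, if there is one. The proof rests on the following observation.

*If demands $j<i$ are completed consecutively, in either order, then $j\in P_i$.*

Indeed, if $i$ does not find $j$, then $f_j<t_i\le f_i$. No completion lies between $f_j$ and $f_i$, so $j$ is the last demand completed before $t_i$.

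Fix $r>0$ and assign to demand $i$ the charge

$$Z_i=\sum_{j\in P_i}\big(r-|X_i-X_j|\big)^+ .$$

The location $X_i$ is uniform and is independent of $P_i$ and of the earlier locations. A cone of radius $r$ and height $r$ has volume $\pi r^3/3$, so

$$E[Z_i]\le\frac{\pi r^3}{3A}\big(E[N_i]+1\big).\tag{6}$$

Now let $F_n$ be the set of the $n-1-N_n$ demands completed before $t_n$. In order of completion they are joined by at least $n-2-N_n$ legs. The leg between $j$ and $i$, where $j<i$, has length at least $r-(r-|X_i-X_j|)^+$. By the observation, the subtracted quantity is a term of $Z_i$, and different legs use different terms. Service and travel must both fit into the elapsed time, so

$$t_n\ \ge\ \sum_{j\in F_n}s_j+r\,(n-2-N_n)-\sum_{i\le n}Z_i.\tag{7}$$

The first sum omits $N_n$ of the terms $s_1,\ldots,s_{n-1}$. By the Cauchy–Schwarz inequality its mean is at least $(n-1)\bar s-\big(n\,\overline{s^2}\,E[N_n]\big)^{1/2}$.

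By (5), $E[N_n]$ is bounded along some subsequence. Take expectations in (7), divide by $n$, and pass to the limit along that subsequence. With (5), (6) and $E[t_n]=n/\lambda$, we obtain

$$r-\frac{1-\rho}{\lambda}\ \le\ \frac{\pi r^3}{3A}\,(\lambda T+1)\qquad\text{for every }r>0.$$

If $\rho\ge1$, this fails for small $r$. If $\rho<1$, choose $r=3(1-\rho)/(2\lambda)$. The left side is then $r/3$, so $\lambda T+1\ge A/(\pi r^2)$. We have proved the following.

**Theorem 1.** *In the model of Section 2, $T^*=\infty$ if $\rho\ge1$. For every $\rho<1$,*

$$T^*\ \ge\ \frac4{9\pi}\,\frac{\lambda A}{(1-\rho)^2}-\frac1\lambda.\tag{8}$$

## 4 Clocked Policies for the DTRP

### 4.1 One Bound for All Loads

Cut $\mathcal A$ by parallel lines into $k$ zones of equal area, numbered modulo $k$. Fix $h>0$. A clock ticks at the times $\theta+jh$, $j\in\mathbb Z$, where $\theta$ is uniform on $[0,kh)$ and independent of the demands. At tick $j$, the demands that arrived in zone $j \bmod k$ during the last $kh$ time units become a *batch*. The server starts at $x^*$. It serves the batches in order, each as soon as possible, by a tour from $x^*$ back to $x^*$.

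Tours are chosen by a fixed rule from the locations and arrival order within the batch. Write $L(S)$ for the length of the tour of a set $S$ of demands in a zone, with $L(\emptyset)=0$. We require that, for some constant $\Delta\ge0$,

$$0\le L(S\cup\{i\})-L(S)\le2|X_i-x^*|+\Delta.\tag{9}$$

Shortest tours satisfy this with $\Delta=0$, by the triangle inequality.

The *work* of a batch is its tour length plus its on-site service times. Let $B_\ell$ be the work of a full batch from zone $\ell$. Such a batch has a Poisson number of demands, with mean $\lambda h$, placed independently and uniformly in the zone. Put

$$\delta_\ell=h-E[B_\ell],\qquad\sigma_\ell^2=\operatorname{var}(B_\ell),$$

and assume that every $\delta_\ell$ is positive.

To bound $E[T_i]$ we look backward from demand $i$, in the manner of Loynes [11]. Move the time origin to $t_i$. The clock still has a uniform phase independent of the demands. Extend the $i-1$ earlier arrivals into the infinite past by adding fictitious demands, with independent exponential gaps, locations and service times. The demands other than $i$ now form a marked Poisson process on the whole line, independent of the clock and of $(X_i,s_i)$.

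Condition on the clock and on $X_i$, and number the batches backward, with batch $0$ containing $i$. Let $B'_j$ be the work of batch $j$ when fictitious demands are included and $i$ is left out. Different batches occupy disjoint parts of space-time. The $B'_j$ are therefore independent, each with the law of the $B_\ell$ for its zone. By (9), the true work of batch $j\ge1$ is at most $B'_j$, and that of batch $0$ is at most $B'_0+s_i+2|X_i-x^*|+\Delta$.

Let $m\ge0$ index the most recent batch that found the server free at its tick. The wait of batch $0$ after its own tick equals the true work of batches $1,\ldots,m$ minus $mh$. It is thus at most

$$W=\sup_{m\ge0}\sum_{j=1}^m(B'_j-h).$$

Group the terms by zone. Then $W$ is at most the sum of the suprema of $k$ random walks with i.i.d. steps, and (1) applies to each of them.

Let $V$ be the time from the arrival of $i$ to the tick of its batch. After completing $i$, the server needs at least $|X_i-x^*|$ time units to finish the tour. Hence

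$$T_i\le V+W+B'_0+s_i+|X_i-x^*|+\Delta.\tag{10}$$

Now remove the conditioning. Since $V$ is uniform on $[0,kh)$ and $E[B'_0]<h$, we obtain our second inequality.

**Theorem 2.** *If the tours of a clocked policy satisfy (9) and every $\delta_\ell>0$, then*

$$T\ \le\ \sup_iE[T_i]\ \le\ \mu+\bar s+\Delta+\Big(\frac k2+1\Big)h+\sum_{\ell=1}^k\frac{\sigma_\ell^2+\delta_\ell^2}{2\delta_\ell}.\tag{11}$$

For these policies $E[T_i]$ in fact converges, as the definition in [2] requires. Realize all values of $i$ on one two-sided process, keeping $i-1$ predecessors of the demand at the origin. As $i$ grows, the contents of batch $0$ are eventually constant and its wait increases to a limit. Dominated convergence applies by (10).

### 4.2 The Stochastic Queue Median Policy

The SQM policy serves demands in order of arrival, each by a round trip from $x^*$. Demand $i$ occupies the server for a time $R_i=s_i+2|X_i-x^*|$.

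Consider the clocked policy with $k=1$ whose tours consist of these same round trips in order of arrival. It satisfies (9) with $\Delta=0$. By induction on $i$, SQM starts each trip no later than the clocked policy does. The work of a batch is compound Poisson, so $\delta_1=h(1-\lambda E[R_1])$ and $\sigma_1^2=\lambda hE[R_1^2]$. When $\lambda E[R_1]<1$, letting $h\to0$ in (11) gives

$$T_{SQM}\le\mu+\bar s+\frac{\lambda E[R_1^2]}{2(1-\lambda E[R_1])}.$$

The last term vanishes with $\lambda$, and comparison with (4) proves the first part of the main result.

**Theorem 3.** *In the model of Section 2, $T_{SQM}$ and $T^*$ both tend to $\mu+\bar s$ as $\lambda\to0$. In particular, $T_{SQM}/T^*\to1$.*

### 4.3 The Clocked Traveling Salesman Policy

Now serve each batch along a shortest tour. Let $L^{(\ell)}$ be the tour length of a full batch from zone $\ell$. The on-site work of the batch has mean $\rho h$ and variance $\lambda h\overline{s^2}$, so

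$$\delta_\ell=(1-\rho)h-E[L^{(\ell)}],\qquad\sigma_\ell^2\le2\lambda h\overline{s^2}+2E\big[(L^{(\ell)})^2\big].\tag{12}$$

By (2), $E[L^{(\ell)}]\le C\sqrt{\lambda h}$. For any $\rho<1$, every $\delta_\ell$ is therefore positive once $h$ is large, and (11) is finite. Together with Theorem 1, this proves the second part and its converse.

**Theorem 4.** *In the model of Section 2, a policy with finite mean system time exists if and only if $\rho<1$.*

For heavy traffic, fix $k$ and $\eta>0$, and choose

$$h=\frac{(1+\eta)^2\beta^2}{k}\,\frac{\lambda A}{(1-\rho)^2}.$$

As $\rho\to1$, the mean batch size $\nu=\lambda h$ tends to infinity. Applying (3) with $a=A/k$ gives

$$E[L^{(\ell)}]\le(\beta+o(1))\sqrt{\lambda hA/k}=\frac{1+o(1)}{1+\eta}\,(1-\rho)h.$$

By (12) and (3), $\delta_\ell$ is eventually positive and of exact order $(1-\rho)h$, while $\sigma_\ell^2=O(h)$. The sum in (11) is thus $O(1/(1-\rho))$, and

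$$T_{TSP}\le\Big(\frac12+\frac1k\Big)(1+\eta)^2\beta^2\,\frac{\lambda A}{(1-\rho)^2}+O\Big(\frac1{1-\rho}\Big).\tag{13}$$

Dividing by (8) yields

$$\limsup_{\rho\to1}\frac{T_{TSP}}{T^*}\le\frac{9\pi}4\Big(\frac12+\frac1k\Big)(1+\eta)^2\beta^2.$$

For $k=20$ and $\eta=0.01$, the right side is less than $3.97\beta^2$. Since $k$ may be arbitrarily large and $\eta$ arbitrarily small, we have the third part in the following form.

**Theorem 5.** *In the model of Section 2, with the region and the service distribution fixed,*

$$\frac4{9\pi}\le\liminf_{\rho\to1}\frac{(1-\rho)^2\,T^*}{\lambda A}\le\limsup_{\rho\to1}\frac{(1-\rho)^2\,T^*}{\lambda A}\le\frac{\beta^2}2.$$

*For every $\varepsilon>0$ there are $k$ and $\eta$ for which the clocked TSP policy satisfies*

$$\limsup_{\rho\to1}\frac{T_{TSP}}{T^*}\le\frac{9\pi}8\beta^2+\varepsilon.$$

*In particular, a factor smaller than $4\beta^2$ is achieved.*

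### 4.4 Clocked Partitioning Policies

The derivation of (13) used only (3) and (9). It therefore holds with $b$ in place of $\beta$ for any tour rule, possibly depending on $\nu$, that satisfies (3) with constant $b$ and (9) with a fixed $\Delta$. We apply this to the routes of the policies PART1 and PART2 of [2].

As in [2], let $\mathcal A$ be a square, and take the zones to be vertical strips of area $a=A/k$. Let $w$ divide the width of a zone. Each rule below sorts the demands in an order that does not depend on which other demands are present, and joins them by straight legs. Inserting a demand replaces one leg by two, so (9) holds with $\Delta=2D$.

*Cells (PART1).* Tile the zone by squares of side $w$. Visit the cells in serpentine order, and the demands within a cell in order of arrival. For comparison, consider a route that starts at a uniform point of the first cell and passes from each cell to the next by a translation of length $w$. On this route, every leg to a demand joins two independent uniform points of a cell. Its mean length is $c_1w$, where $c_1\approx0.52$ is the mean distance between two uniform points of the unit square. By the triangle inequality,

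$$E[L]\le a/w+c_1\nu w+O(1).$$

Taking $w\sim\sqrt{a/(c_1\nu)}$ gives $b=2\sqrt{c_1}$.

*Columns (PART2).* Cut the zone into columns of width $w$, and order the demands along a serpentine sweep of the center lines. A round trip from the center line to a demand has mean length $w/2$, so

$$E[L]\le a/w+\nu w/2+O(1).$$

Taking $w\sim\sqrt{2a/\nu}$ gives $b=\sqrt2$.

In both cases a batch of $n$ demands has $L\le a/w+\sqrt2\,nw+O(1)$, so $E[L^2]=O(\nu)$. For large $k$ and small $\eta$, the leading constants in (13) approach $2c_1$ and $1$. These are the constants found in [2] for the unclocked PART1 and PART2 policies. By (8), the clocked versions on a square are asymptotically within factors $9\pi c_1/2+\varepsilon$ and $9\pi/4+\varepsilon$ of optimal. The smaller factors $8c_1$ and $4$ stated in [2] come from dividing the same constants by the conjectured $\kappa=1/4$, and we do not claim them.

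## 5 Concluding Remarks

Light traffic optimality, the stability condition and the heavy traffic guarantee all follow from (8) and (11), together with the immediate bound (4). The lower bound uses the geometry only through the volume of a cone. The upper bound uses it only through (9) and two moments of a tour length. The theorem of [1] serves only to identify the constant, since (2) alone gives (3) with some finite constant and hence a constant factor guarantee.

Theorem 5 also shows what a proof of $\kappa=1/4$ would involve. It would imply $\beta\ge1/\sqrt2\approx0.7071$, whereas the best proved lower bound known to us is $\beta\ge0.6421$, due to Dong and Cao [8]. It would be interesting to know how far $4/(9\pi)$ can be raised by an argument as short as that of Section 3.2.
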